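\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{defin}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\op}{o_{\rm P}(1)}
\newcommand{\tr}{{\rm tr}}
\newcommand{\thb}{{\boldsymbol\theta}}
\newcommand{\hth}{{\hat{\boldsymbol\theta}}}
\newcommand{\vth}{{\boldsymbol\vartheta}}
\newcommand{\etab}{{\boldsymbol\eta}}
\newcommand{\taub}{{\boldsymbol\tau}}
\newcommand{\gab}{{\boldsymbol\gamma}}
\newcommand{\lb}{{\boldsymbol\ell}}
\newcommand{\Db}{{\boldsymbol\Delta}}
\newcommand{\Gb}{{\boldsymbol\Gamma}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ib}{\mathbf{I}}
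\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\sv}{\mathbf{s}}

\title{On the optimality of sign-based tests for rotational symmetry:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia-Portugu\'es, Paindaveine and Verdebout showed that the tangent elliptical and tangent von Mises--Fisher models on the hypersphere are locally asymptotically normal at rotational symmetry. They deduced that their scatter and location tests are locally asymptotically maximin, whether or not the symmetry axis is known. We give one short proof of both local asymptotic normality theorems, under the original assumptions. It applies the product rule, in $L^2$, to the likelihood ratio of a single observation, and the only limit theorems it needs are the law of large numbers and the central limit theorem for i.i.d.\ variables. We then derive the optimality of the tests for a specified and for an unspecified axis.
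\end{abstract}

\section{Introduction}

\subsection{Motivation}

Many procedures for data on the unit sphere $\Sp^{p-1}\subset\mathbb{R}^p$ assume a density proportional to $g(\xb^T\thb)$, for some axis $\thb\in\Sp^{p-1}$ and some angular function $g$. The von Mises--Fisher (vMF) law, for which $g(v)=e^{\kappa v}$, is the standard example. This assumption is known as rotational symmetry. For $p\geq3$, \citet{JS83} and \citet{LV17} studied how to test it when $\thb$ is known. \citet{GPV20}, henceforth GPV, also allowed $\thb$ to be unknown. They introduced tangent elliptical and tangent vMF alternatives and found tests that are optimal against each. Their optimality results rest on two Local Asymptotic Normality (LAN) theorems, in which the axis and the asymmetry parameter are perturbed together (Theorems~3 and~4; we follow the numbering of the arXiv version).

The proofs in GPV have three stages. LAN in the axis alone is imported from \citet{LSTV13}, where it is obtained through spherical coordinates, quadratic mean differentiability, Swensen's lemma and a reparametrization lemma. The rest of the log-likelihood ratio is then expanded to second order, separately in each model. This leaves sums of multivariate signs computed at the \emph{perturbed} axis. These are brought back to the true axis by means of moment estimates, two central limit theorems for triangular arrays, and Le Cam's third lemma (Lemmas~2 and~4 of GPV).

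\subsection{Summary of the main contributions}

We linearize before summing over the sample. The likelihood ratio of one observation is a product $A_nC_n$, where $A_n$ moves the axis and $C_n$ breaks the symmetry, and
\begin{equation}\label{eq:product}
\sqrt n\,(A_nC_n-1)=\sqrt n\,(A_n-1)\,C_n+\sqrt n\,(C_n-1).
\end{equation}
Both terms on the right converge in $L^2$, and the left side has mean \emph{exactly} zero. This is all that LAN requires, and it has three benefits. First, the third stage above disappears. The signs need only converge pointwise, no drift has to be computed, and the cross-information is the cross term of a square. Second, one argument serves both models, and no determinant or Bessel function is expanded. Third, nothing is imported: the convergence of $\sqrt n(A_n-1)$ is proved in a few lines, and the same fact later handles the estimation of $\thb$. The complete proof of LAN consists of the proof of Theorem~\ref{th:LAN} and of Lemmas~\ref{lem:axis} and~\ref{lem:log}.

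The tools are classical, and our contribution is the shorter route through them. Lemma~\ref{lem:axis} adapts to rotations the differentiability argument of \citet{Ha72}, and Lemma~\ref{lem:log} is Le Cam's expansion written for a density ratio rather than its square root; see Lemma~7.6 and Theorem~7.2 in \citet{vdV98}. The closest precedents concern skew-symmetric models, whose densities are also products and are differentiated in quadratic mean at symmetry; see \citet{LV17} and the general criterion of \citet{ALL25}. A feature of the tangent models is that, for $p=3$, the derivative of the sign with respect to the axis is not square-integrable. That derivative never appears in \eqref{eq:product}.

Section~\ref{sec:spec} presents the tests, the models, the LAN theorem and optimality for a specified axis. Section~\ref{sec:unspec} treats an unspecified axis. The proofs are in Appendix~\ref{app:proofs}, and the lemmas they use are in Appendix~\ref{app:lemmas}.

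\section{Testing rotational symmetry about a specified axis}\label{sec:spec}

Let $p\ge3$. For $\vth\in\Sp^{p-1}$, let the columns of $\Bb_\vth$ be an orthonormal basis of $\vth^\perp$. An observation $\Xb\neq\pm\vth$ can be written as
\[
\Xb=V_\vth\,\vth+R_\vth\,\Bb_\vth\Ub_\vth,\qquad
V_\vth:=\Xb^T\vth,\quad R_\vth:=(1-V_\vth^2)^{1/2},\quad \Ub_\vth:=\Bb_\vth^T\Xb/R_\vth .
\]
An additional index $i$ refers to the $i$th member of an i.i.d.\ sample $\Xb_1,\dots,\Xb_n$. We drop the index $\vth$ when it is the true axis $\thb$.

The bases are chosen so that $\Bb_\vth\to\Bb_\thb$ as $\vth\to\thb$, for instance by rotating $\Bb_\thb$ along the great circle from $\thb$ to $\vth$. This convention is implicit in GPV, whose Lemma~2 uses it. Some such convention is needed to state LAN, since changing the sign of $\Bb_\vth$ changes the sign of the skewness parameter below. The test statistics and the classes of alternatives do not depend on the bases.

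Write $\Pp=\Pp_{\thb,g}$ for the law with density $c_{p,g}\,g(\xb^T\thb)$ with respect to the surface measure $\sigma$. Expectations and stochastic orders refer to $\Pp$ unless stated otherwise. Under $\Pp$, the sign $\Ub$ has the uniform law $\nu$ on $\Sp^{p-2}$, so $\E[\Ub]=\mathbf0$ and $\E[\Ub\Ub^T]=\Ib_{p-1}/(p-1)$. It is independent of $V$, whose density is proportional to $g(v)(1-v^2)^{(p-3)/2}$.

As in GPV, $\mathcal G_a$ is the class of non-constant, absolutely continuous $g:[-1,1]\to(0,\infty)$ such that $\mathcal J_p(g)<\infty$, where
\[
\varphi_g:=\dot g/g,\qquad \mathcal J_p(g):=\E[\varphi_g^2(V)R^2],\qquad \mathcal I_p(g):=\E[\varphi_g(V)R].
\]
We set $\dot g=0$ wherever $g$ is not differentiable. Each $g\in\mathcal G_a$ is bounded away from $0$ and $\infty$, so the norms of $L^2(\Pp)$ and $L^2(\sigma)$ are equivalent.

\subsection{The tests}

With $\mathbf S_\thb:=n^{-1}\sum_i\Ub_{i,\thb}\Ub_{i,\thb}^T$, the location and scatter statistics of GPV are
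\[
Q^{\rm loc}_\thb:=\frac{p-1}{n}\Big\|\sum_{i=1}^n\Ub_{i,\thb}\Big\|^2,\qquad
Q^{\rm sc}_\thb:=\frac{n(p^2-1)}{2}\Big(\tr[\mathbf S_\thb^2]-\frac1{p-1}\Big).
\]
Every test in this paper rejects when its statistic exceeds the $(1-\alpha)$-quantile $\chi^2_{d,1-\alpha}$ of $\chi^2_d$. Here $d=p-1$ for location tests and $d=(p-2)(p+1)/2$ for scatter tests.

\subsection{Tangent distributions}

\begin{defin}\label{def:tangent}
A \emph{tangent family} is a family of positive probability densities $q_\etab$ with respect to $\nu$, indexed by $\etab$ near $\mathbf0\in\mathbb R^d$, such that $q_{\mathbf0}=1$ and, for some continuous $\sv:\Sp^{p-2}\to\mathbb R^d$,
\begin{equation}\label{eq:q}
q_\etab(\ub)=1+\etab^T\sv(\ub)+o(\|\etab\|)\quad\text{uniformly in }\ub.
\end{equation}
The law $\Pp_{\vth,g,\etab}$ is obtained from $\Pp_{\vth,g}$ by giving $\Ub_\vth$ the density $q_\etab$, while keeping the law of $V_\vth$ and the independence of $V_\vth$ and $\Ub_\vth$.
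\end{defin}

By construction, $d\Pp_{\vth,g,\etab}/d\Pp_{\vth,g}=q_\etab(\Ub_\vth)$. Integrating \eqref{eq:q} gives $\E[\sv(\Ub)]=\mathbf0$. The two models of GPV are as follows.
\begin{itemize}
\item \emph{Tangent vMF.} Here $\etab\in\mathbb R^{p-1}$ and $q_\etab(\ub)$ is proportional to $e^{\etab^T\ub}=1+\etab^T\ub+O(\|\etab\|^2)$. Thus $\sv(\ub)=\ub$.
\item \emph{Tangent elliptical.} The shape matrix is $\Ib_{p-1}+\Lb$, with $\Lb$ symmetric and traceless. The vector $\etab$ lists the $(p-2)(p+1)/2$ upper-triangular entries of $\Lb$ other than the first, and the matrix $\Mb$ is defined by ${\rm vec}\,\Lb=\Mb^T\etab$. The density $q_\etab(\ub)$ is proportional to
\[
\big(\ub^T(\Ib_{p-1}+\Lb)^{-1}\ub\big)^{-(p-1)/2}=1+\tfrac{p-1}2\,\ub^T\Lb\ub+O(\|\etab\|^2).
\]
As $\tr[\Lb]=0$, we may write $\sv(\ub)=\frac{p-1}2\,\Mb\,{\rm vec}\big(\ub\ub^T-\frac1{p-1}\Ib_{p-1}\big)$.
\end{itemize}
In both cases the remainder is uniform in $\ub$ and the linear term has $\nu$-mean zero. The normalizing constant is therefore $1+O(\|\etab\|^2)$, and \eqref{eq:q} holds.

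\subsection{Non-null results under tangent alternatives}

Let $\lb:=\varphi_g(V)R\,\Bb_\thb\Ub$ be the score for the axis. A superscript $(n)$ denotes the law of the sample. Parts (i) and (ii) of the next result are Theorems~3 and~4 of GPV.

\begin{theo}\label{th:LAN}
Fix $\thb\in\Sp^{p-1}$, $g\in\mathcal G_a$ and a tangent family. Let $\taub_n=(\tb_n^T,\hb_n^T)^T$ be bounded in $\mathbb R^{p+d}$, with $\thb_n:=\thb+n^{-1/2}\tb_n\in\Sp^{p-1}$, and put $\etab_n:=n^{-1/2}\hb_n$. Then
\[
\log\frac{d\Pp^{(n)}_{\thb_n,g,\etab_n}}{d\Pp^{(n)}_{\thb,g}}=\taub_n^T\Db-\frac12\taub_n^T\Gb\taub_n+\op,
\qquad
\Db=\begin{pmatrix}\Db_1\\ \Db_2\end{pmatrix}:=\frac1{\sqrt n}\sum_{i=1}^n\begin{pmatrix}\lb_i\\ \sv(\Ub_i)\end{pmatrix},
\]
and $\Db\rightsquigarrow\mathcal N(\mathbf0,\Gb)$, where $\Gb$ has blocks
\[
\Gb_{11}=\frac{\mathcal J_p(g)}{p-1}(\Ib_p-\thb\thb^T),\quad
\Gb_{12}=\Gb_{21}^T=\mathcal I_p(g)\Bb_\thb\E[\Ub\sv(\Ub)^T],\quad
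\Gb_{22}=\E[\sv(\Ub)\sv(\Ub)^T].
\]
In particular, with $\mathbf K_{p-1}$ the commutation matrix:
\begin{itemize}
\item[(i)] in the tangent elliptical model, $\Gb_{12}=\mathbf0$ and $\Gb_{22}=\frac{p-1}{4(p+1)}\Mb(\Ib_{(p-1)^2}+\mathbf K_{p-1})\Mb^T$;
\item[(ii)] in the tangent vMF model, $\Gb_{12}=\frac{\mathcal I_p(g)}{p-1}\Bb_\thb$ and $\Gb_{22}=\frac1{p-1}\Ib_{p-1}$.
\end{itemize}
\end{theo}

We now make optimality precise. When the axis is specified, only $\tb=\mathbf0$ is allowed, and we put $(\Db_*,\Gb_*):=(\Db_2,\Gb_{22})$. For a sequence of tests $\psi$, let $\pi_n(\psi;c,K)$ be the infimum of its power at $\Pp^{(n)}_{\thb+\tb/\sqrt n,\,g,\,\hb/\sqrt n}$ over the allowed $(\tb,\hb)$ of norm at most $K$ with $\hb^T\Gb_*\hb\ge c$. A test $\phi$ of asymptotic level $\alpha$ is \emph{locally asymptotically maximin} at $(\thb,g)$ if, for every $c>0$ and all large enough $K$,
\[
\limsup_n\pi_n(\psi;c,K)\le\liminf_n\pi_n(\phi;c,K)
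\quad\text{whenever}\quad \limsup_n\E[\psi_n]\le\alpha .
\]
The competitors $\psi$ are constrained at $\Pp_{\thb,g}$ only. They therefore include all tests of asymptotic level $\alpha$ for any composite null hypothesis containing $\Pp_{\thb,g}$.

\begin{coro}\label{co:spec}
At every $\thb$ and every $g\in\mathcal G_a$, the tests based on $Q^{\rm sc}_\thb$ and $Q^{\rm loc}_\thb$ have asymptotic level $\alpha$. They are locally asymptotically maximin against tangent elliptical and tangent vMF alternatives, respectively.
\end{coro}

This gives Corollaries~2 and~4 of GPV. The proof also gives the non-centrality parameters $\hb^T\Gb_{22}\hb$, namely $(p-1)\tr[\Lb^2]/(2(p+1))$, where ${\rm vec}\,\Lb=\Mb^T\hb$, and $\|\hb\|^2/(p-1)$.

\section{Testing rotational symmetry about an unspecified axis}\label{sec:unspec}

Now every $\tb$ with $\thb+\tb/\sqrt n\in\Sp^{p-1}$ is allowed. Maximin tests are defined as above, using the efficient central sequence and information
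\[
\Db_*:=\Db_2-\Gb_{21}\Gb_{11}^-\Db_1,\qquad \Gb_*:=\Gb_{22}-\Gb_{21}\Gb_{11}^-\Gb_{12},
\]
where $\Gb_{11}^-$ is the Moore--Penrose inverse. The axis is estimated by some $\hth\in\Sp^{p-1}$ that satisfies the assumption of GPV for a class $\mathcal G'$ of angular functions.

\medskip\noindent\textbf{Assumption A.} For all $\thb$ and all $g\in\mathcal G'$, $\sqrt n(\hth-\thb)=O_{\rm P}(1)$. For each $K$, at most $N(K)$ possible values of $\hth$ lie within distance $K/\sqrt n$ of $\thb$, with $N(K)$ finite and independent of $n$.

\subsection{Scatter tests}

\begin{coro}\label{co:sc}
Under Assumption~A, $Q^{\rm sc}_\hth=Q^{\rm sc}_\thb+\op$ at every $\thb$ and every $g\in\mathcal G_a\cap\mathcal G'$. At each such $(\thb,g)$, the test based on $Q^{\rm sc}_\hth$ has asymptotic level $\alpha$ and is locally asymptotically maximin against tangent elliptical alternatives.
\end{coro}

\subsection{Location tests}

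Since $\Gb_{12}$ need not vanish in the tangent vMF model, GPV correct the location statistic. With $\hat a:=\frac{p-1}n\sum_iV_{i,\hth}$ and $\hat b:=\frac{p-2}n\sum_iV_{i,\hth}/R_{i,\hth}$, their coefficient $\hat D_p$ is $\hat b/\hat a$, and their statistic is
\begin{equation}\label{eq:QvMF}
Q^{\rm loc}_{\rm vMF}=(p-1)\,\frac{\big\|\sum_i(\hat a-\hat bR_{i,\hth})\Ub_{i,\hth}\big\|^2}{\sum_i(\hat a-\hat bR_{i,\hth})^2}.
\end{equation}

\begin{coro}\label{co:loc}
Under Assumption~A, the test based on $Q^{\rm loc}_{\rm vMF}$ has asymptotic level $\alpha$ at every $\thb$ and every $g\in\mathcal G_a\cap\mathcal G'$. If moreover $g(v)=e^{\kappa v}$ for some $\kappa>0$, it is locally asymptotically maximin against tangent vMF alternatives.
\end{coro}

The argument in GPV divides by $\E[V]$, which is zero for axial distributions. The proof below covers that case too.

\appendix

\section{Proofs of the main results}\label{app:proofs}

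\begin{proof}[Proof of Theorem~\ref{th:LAN}]
Arguing along subsequences, we may assume that $\taub_n\to\taub=(\tb^T,\hb^T)^T$. The likelihood ratio $d\Pp_{\thb_n,g,\etab_n}/d\Pp$ of one observation is $A_nC_n$, where
\[
A_n:=g(\Xb^T\thb_n)/g(\Xb^T\thb),\qquad C_n:=q_{\etab_n}(\Ub_{\thb_n}).
\]
By Lemma~\ref{lem:axis}, $\sqrt n(A_n-1)\to\tb^T\lb$ in $L^2(\Pp)$. By \eqref{eq:q}, $\sqrt n(C_n-1)=\hb_n^T\sv(\Ub_{\thb_n})+o(1)$ uniformly, and in particular $C_n\to1$ uniformly. Since $\Ub_{\thb_n}\to\Ub$ almost surely, bounded convergence gives $\sqrt n(C_n-1)\to\hb^T\sv(\Ub)$ in $L^2(\Pp)$. Hence, by \eqref{eq:product},
\[
Z_n:=\sqrt n(A_nC_n-1)\longrightarrow Z:=\tb^T\lb+\hb^T\sv(\Ub)\quad\text{in }L^2(\Pp).
\]
A likelihood ratio has mean one, so $\E[Z_n]=0$. Lemma~\ref{lem:log} now gives the expansion, with $\Gb$ the covariance matrix of the centered vector $(\lb^T,\sv(\Ub)^T)^T$. The central limit theorem gives $\Db\rightsquigarrow\mathcal N(\mathbf0,\Gb)$.

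The formulas for the blocks, and (ii), follow from the independence of $V$ and $\Ub$. In (i), $\sv$ is even, so $\Gb_{12}=\mathbf0$. To find $\Gb_{22}$, let ${\rm vec}\,\Lb=\Mb^T\hb$ and let $\mathbf N$ be standard normal in $\mathbb R^{p-1}$. The direction of $\mathbf N$ has law $\nu$ and is independent of its length, so $\E[(\Ub^T\Lb\Ub)^2]=\E[(\mathbf N^T\Lb\mathbf N)^2]/\E[\|\mathbf N\|^4]=2\tr[\Lb^2]/(p^2-1)$. Thus
\begin{equation}\label{eq:G22}
\hb^T\Gb_{22}\hb=\frac{p-1}{2(p+1)}\,\tr[\Lb^2].
\end{equation}
This is the formula in (i), because $\mathbf K_{p-1}{\rm vec}\,\Lb={\rm vec}\,\Lb$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:spec}]
By Lemma~\ref{lem:maximin}, it suffices to identify each statistic with $\Db_2^T\Gb_{22}^{-1}\Db_2$ in its model. This is immediate for $Q^{\rm loc}_\thb$. In the tangent elliptical model, \eqref{eq:G22} gives
\[
\Db_2^T\Gb_{22}^{-1}\Db_2=\max_{\hb\ne\mathbf0}\frac{(\hb^T\Db_2)^2}{\hb^T\Gb_{22}\hb}
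=\frac{n(p^2-1)}2\max_{\Lb\neq\mathbf0}\frac{(\tr[\Lb\mathbf S_\thb])^2}{\tr[\Lb^2]}=Q^{\rm sc}_\thb .
\]
Indeed, $\Lb$ ranges over symmetric traceless matrices, so the last maximum is the squared Frobenius norm of $\mathbf S_\thb-\Ib_{p-1}/(p-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:sc}]
Here $\E[\sv(\Ub)\lb^T]=\Gb_{21}=\mathbf0$. By Lemma~\ref{lem:plug}(ii), replacing $\thb$ with $\hth$ changes $\Db_2$, and hence $Q^{\rm sc}_\thb$, by $\op$. Also $(\Db_*,\Gb_*)=(\Db_2,\Gb_{22})$, so Lemma~\ref{lem:maximin} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:loc}]
Put $a:=(p-1)\E[V]$ and $b:=(p-2)\E[V/R]$. Both are finite, since $g$ is bounded and $p\ge3$. Integration by parts gives $\E[\varphi_g(V)R^j]=(p-3+j)\E[VR^{j-2}]$ for $j=1,2$, that is,
\begin{equation}\label{eq:ibp}
\E[\varphi_g(V)R]=b,\qquad \E[\varphi_g(V)R^2]=a .
\end{equation}
By Lemma~\ref{lem:plug}(i), the statistic is well defined with probability tending to one, and $\hat a$, $\hat b$ and $n^{-1}\sum_iR_{i,\hth}^j$ are consistent for $a$, $b$ and $\E[R^j]$. Let $\Yb_j:=n^{-1/2}\sum_iR_i^j\Ub_i$, and let $\hat\Yb_j$ be the same sum computed at $\hth$. Lemma~\ref{lem:plug}(ii) and \eqref{eq:ibp} give
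\begin{equation}\label{eq:Y}
\hat\Yb_0=\Yb_0-b\,\boldsymbol\xi+\op,\qquad \hat\Yb_1=\Yb_1-a\,\boldsymbol\xi+\op,
\end{equation}
where $\boldsymbol\xi:=\sqrt n\,\Bb_\thb^T(\hth-\thb)/(p-1)=O_{\rm P}(1)$. The terms in $\boldsymbol\xi$ cancel in $a\hat\Yb_0-b\hat\Yb_1$. If $(a,b)\ne(0,0)$, then $\E[(a-bR)^2]>0$ and
\[
Q^{\rm loc}_{\rm vMF}=\frac{(p-1)\|a\Yb_0-b\Yb_1\|^2}{\E[(a-bR)^2]}+\op\rightsquigarrow\chi^2_{p-1}.
\]
For $g(v)=e^{\kappa v}$ we have $\varphi_g=\kappa$, so \eqref{eq:ibp} gives $a>0$, $\mathcal I_p(g)=b$ and $\mathcal J_p(g)=\kappa a$. Then $\Db_*=\Yb_0-(b/a)\Yb_1$, and the fraction above is $\Db_*^T\Gb_*^{-1}\Db_*$. Optimality follows from Lemma~\ref{lem:maximin}.

It remains to check the level when $a=b=0$. Then $\hat\Yb_j=\Yb_j+\op$ by \eqref{eq:Y}, and we use the invariance of \eqref{eq:QvMF} under rescaling of $(\hat a,\hat b)$.

If $p\ge4$, the variables $V$ and $V/R$ are centered, square-integrable, and uncorrelated with $\lb$, $\Ub$ and $R\Ub$. By Lemma~\ref{lem:plug}(ii) and the central limit theorem, $\sqrt n(\hat a,\hat b)$ and $(\Yb_0,\Yb_1)$ converge jointly to independent Gaussian vectors. The first is almost surely nonzero, and conditionally on it the limit of \eqref{eq:QvMF} is $\chi^2_{p-1}$.

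If $p=3$, the same argument gives $\sqrt n\,\hat a=O_{\rm P}(1)$. The second moment of $V/R$ truncated at $y$ is now asymptotic to a positive multiple of $\log y$. Centered i.i.d.\ variables with this property have a non-degenerate normal limit under the normalization $\sqrt{n\log n}$ \citep[Section~XVII.5]{Fe71}. Lemma~\ref{lem:plug}(i) then gives $1/(\sqrt n\,\hat b)=\op$. Hence $\hat a/\hat b=\op$, and $Q^{\rm loc}_{\rm vMF}=(p-1)\|\Yb_1\|^2/\E[R^2]+\op\rightsquigarrow\chi^2_{p-1}$.
\end{proof}

\section{Required lemmas}\label{app:lemmas}

\subsection{Lemmas for local asymptotic normality}

Write $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$. Fatou's lemma, applied to $2F_n^2+2F^2-(F_n-F)^2\ge0$, gives Riesz's criterion:
\begin{equation}\label{eq:riesz}
F_n\to F\text{ a.e.}\quad\text{and}\quad\limsup_n\|F_n\|_\sigma\le\|F\|_\sigma<\infty
\quad\Longrightarrow\quad\|F_n-F\|_\sigma\to0 .
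\end{equation}

\begin{lem}\label{lem:axis}
Let $g\in\mathcal G_a$ and $\thb_n=\thb+n^{-1/2}\tb_n\in\Sp^{p-1}$, with $\tb_n\to\tb$. Then $A_n=g(\Xb^T\thb_n)/g(\Xb^T\thb)$ satisfies $\sqrt n(A_n-1)\to\tb^T\lb$ in $L^2(\Pp)$.
\end{lem}

\begin{proof}
Since $\|\thb_n\|=1$, we have $\tb\perp\thb$, so $\tb^T\lb=\varphi_g(V)\Xb^T\tb$. As $g$ is bounded away from zero, it suffices to show that
\[
F_n(\xb):=\sqrt n\,\{g(\xb^T\thb_n)-g(\xb^T\thb)\}\longrightarrow F(\xb):=\dot g(\xb^T\thb)\,\xb^T\tb\quad\text{in }L^2(\sigma).
\]
Convergence holds at every $\xb$ for which $g$ is differentiable at $\xb^T\thb$, hence almost everywhere.

By rotation invariance, the function $\xb\mapsto\dot g(\xb^T\mathbf y)\,\xb^T\mathbf e$ has the same norm $k$ in $L^2(\sigma)$ for all orthonormal pairs $(\mathbf y,\mathbf e)$. This norm is finite because $\mathcal J_p(g)<\infty$ and $g$ is bounded. In particular, $\|F\|_\sigma=k\|\tb\|$.

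Let $\gab:[0,\rho_n]\to\Sp^{p-1}$ be a shortest unit-speed arc from $\thb$ to $\thb_n$, so that $\sqrt n\rho_n\to\|\tb\|$. The map $r\mapsto\xb^T\gab(r)$ is smooth and piecewise monotone, and $g$ is absolutely continuous. Therefore
\[
F_n(\xb)=\sqrt n\int_0^{\rho_n}\dot g(\xb^T\gab(r))\,\xb^T\dot\gab(r)\,dr .
\]
Each pair $(\gab(r),\dot\gab(r))$ is orthonormal, so Minkowski's inequality gives $\|F_n\|_\sigma\le\sqrt n\rho_nk\to\|F\|_\sigma$. Now apply \eqref{eq:riesz}.
\end{proof}

\begin{lem}\label{lem:log}
If $Z_n>-\sqrt n$, $\E[Z_n]=0$ and $Z_n\to Z$ in $L^2(\Pp)$, then
\[
\sum_{i=1}^n\log\Big(1+\frac{Z_n(\Xb_i)}{\sqrt n}\Big)=\frac1{\sqrt n}\sum_{i=1}^nZ(\Xb_i)-\frac12\E[Z^2]+\op .
\]
\end{lem}

\begin{proof}
Put $w_i:=Z_n(\Xb_i)/\sqrt n$. The difference $\sum_iw_i-n^{-1/2}\sum_iZ(\Xb_i)$ is centered and has variance $\E[(Z_n-Z)^2]\to0$. Since $Z_n^2\to Z^2$ in $L^1(\Pp)$, the law of large numbers gives $\sum_iw_i^2=\E[Z^2]+\op$, and uniform integrability gives
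\[
\Pp\big[\max_i|w_i|>\varepsilon\big]\le\varepsilon^{-2}\,\E\big[Z_n^2\,\mathbf 1\{|Z_n|>\varepsilon\sqrt n\}\big]\to0 .
\]
Hence $\sum_i|w_i|^3=\op$. Finally, $|\log(1+w)-w+w^2/2|\le|w|^3$ for $|w|\le1/2$.
\end{proof}

\subsection{Lemmas for the tests}

The remaining lemmas are standard steps from LAN to tests, which we prove for completeness. They use Theorem~\ref{th:LAN} and Le Cam's first and third lemmas in the following form \citep[6.5--6.7]{vdV98}. Let ${\rm P}_n$ and ${\rm Q}_n$ be equivalent laws. Suppose that $(T_n,\log(d{\rm Q}_n/d{\rm P}_n))\rightsquigarrow(T,\Lambda)$ under ${\rm P}_n$, where $\Lambda$ is normal with $\E[e^\Lambda]=1$. Then the two sequences are mutually contiguous, and $\E_{{\rm Q}_n}[f(T_n)]\to\E[f(T)e^\Lambda]$ for bounded continuous $f$. If $(T,\Lambda)$ is Gaussian, this shifts the mean of $T$ by ${\rm Cov}(T,\Lambda)$.

Part (i) of the next lemma is the consistency argument of GPV. Part (ii) is a form of the generalized information equality \citep{NM94}. The use of discreteness follows Lemma~4.4 of \citet{Kr87}.

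\begin{lem}\label{lem:plug}
Let Assumption~A hold and let $g\in\mathcal G_a\cap\mathcal G'$.
\begin{itemize}
\item[(i)] If $T_n(\vth)=f_n(V_{1,\vth},\dots,V_{n,\vth})$ satisfies $T_n(\thb)=\op$, then $T_n(\hth)=\op$.
\item[(ii)] Let $m_\vth:=m(V_\vth,\Ub_\vth)$, where $m$ is continuous on $(-1,1)\times\Sp^{p-2}$, $\E[m_\thb]=0$ and $\E[m_\thb^2]<\infty$. Then
\[
\frac1{\sqrt n}\sum_{i=1}^n(m_{i,\hth}-m_{i,\thb})=-\E[m_\thb\lb^T]\,\sqrt n(\hth-\thb)+\op .
\]
\end{itemize}
\end{lem}

\begin{proof}
For any remainder $r_n(\vth)$, Assumption~A gives
\[
\Pp[|r_n(\hth)|>\varepsilon]\le\Pp[\sqrt n\|\hth-\thb\|>K]+N(K)\sup_{\sqrt n\|\vth-\thb\|\le K}\Pp[|r_n(\vth)|>\varepsilon].
\]
We may therefore replace $\hth$ with a deterministic $\thb_n=\thb+n^{-1/2}\tb_n$, where $\tb_n\to\tb$ along a subsequence.

(i) The law of $T_n(\thb_n)$ under $\Pp^{(n)}_{\thb_n,g}$ is that of $T_n(\thb)$ under $\Pp^{(n)}_{\thb,g}$. The claim follows by contiguity.

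(ii) The functions $m_{\thb_n}$ converge almost everywhere to $m_\thb$ and have the same norm as $m_\thb$ in $L^2(\sigma)$. By \eqref{eq:riesz}, they converge in $L^2(\Pp)$, so the variance of the left side tends to zero. Since $\E[m_{\thb_n}A_n]=\E[m_\thb]=0$, its mean is
\[
\sqrt n\,\E[m_{\thb_n}]=-\E[m_{\thb_n}\sqrt n(A_n-1)]\to-\E[m_\thb\lb^T]\,\tb
\]
by Lemma~\ref{lem:axis}.
\end{proof}

The last lemma is the classical maximin argument; see \citet[Chapter~13]{LR05}.

\begin{lem}\label{lem:maximin}
In either testing problem, let $g\in\mathcal G_a$, let $\Gb_*$ be invertible, and let $Q_n=\Db_*^T\Gb_*^{-1}\Db_*+\op$. Along allowed alternatives with $(\tb_n,\hb_n)\to(\tb,\hb)$, $Q_n$ converges in law to the non-central $\chi^2_d(\hb^T\Gb_*\hb)$. The test based on $Q_n$ has asymptotic level $\alpha$ and is locally asymptotically maximin at $(\thb,g)$.
\end{lem}

\begin{proof}
Put $\Wb_n:=\Gb_*^{-1/2}\Db_*$. In both problems, ${\rm Cov}(\Db_*,\taub^T\Db)=\Gb_*\hb$. By Le Cam's lemmas, $\Wb_n\rightsquigarrow\mathcal N(\Gb_*^{1/2}\hb,\Ib_d)$ along the alternatives, which gives the limit law and the level. The limiting power is $\beta(\hb^T\Gb_*\hb)$, where $\beta(c):=\Pp[\chi^2_d(c)>\chi^2_{d,1-\alpha}]$ is increasing. Applying this to convergent subsequences of near-minimizers shows that the test $\phi$ based on $Q_n$ has $\liminf_n\pi_n(\phi;c,K)\ge\beta(c)$.

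Now let $\psi$ be a competitor. For $\|\zb\|^2=c$, put $\hb:=\Gb_*^{-1/2}\zb$. Put $\tb:=\mathbf0$ if the axis is specified and $\tb:=-\Gb_{11}^-\Gb_{12}\hb$ otherwise, and let $\thb_n$ be the unit vector along $\thb+\tb/\sqrt n$. As $\tb\perp\thb$, we have $\tb_n\to\tb$ and $\|\tb_n\|\le\|\tb\|$. For large $K$, all these alternatives enter the infimum $\pi_n(\psi;c,K)$. By Theorem~\ref{th:LAN}, their log-likelihood ratios are $\zb^T\Wb_n-c/2+\op$.

Take a subsequence along which $\pi_n(\psi;c,K)$ tends to its upper limit and $(\psi_n,\Wb_n)\rightsquigarrow(\Psi,\Wb)$ under $\Pp$. Then $0\le\Psi\le1$ and $\E[\Psi]\le\alpha$, and the power at $\zb$ tends to $\E[\Psi e^{\zb^T\Wb-c/2}]$. Averaging uniformly over $\zb$ gives
\[
\limsup_n\pi_n(\psi;c,K)\le\E[\Psi H(\Wb)],
\]
where $H(\mathbf w)$ is the average of $e^{-c/2}\cosh(\zb^T\mathbf w)$, an increasing function of $\|\mathbf w\|$. By the Neyman--Pearson lemma, the right side is largest for $\Psi=\mathbf 1\{\|\Wb\|^2>\chi^2_{d,1-\alpha}\}$, where it equals $\beta(c)$.
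\end{proof}

\end{document}
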